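# Sharp Constants for the Minibatch Proximal Update on Convex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex, $G$-Lipschitz and $L$-smooth losses, the analysis of Zhou et al. bounds the excess risk of a $K$-shot proximal update by $2\sqrt2\,G\sigma/\sqrt K$. Here $\sigma$ is the root mean square distance from the prior to the task optimum. We show that, for fixed $G,L,\sigma$ and $K\to\infty$, the best dimension-free constant is exactly $1/2$. The proximal update attains it, and no learner does better, even one that knows the task distribution. When the noise is an additive linear term, we find the exact dimension-free minimax risk at every $K$, including the strongly convex case. Without smoothness, the asymptotic constant of the best-tuned proximal update is exactly $1$. Averaging the update over half-samples achieves $1/\sqrt2$, and no learner achieves less than $1/\sqrt e$. Sec. 2 states the results. Appendices A and B prove the upper and lower bounds for smooth losses, and Appendix C treats non-smooth losses.

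## 1 Introduction

Meta-MinibatchProx [1] adapts to a new task by minimizing the empirical loss on $K$ samples plus $\frac\lambda2\|w-w_0\|^2$, where $w_0$ is a learned prior. For convex, Lipschitz and smooth losses, Theorem 2 of [1] bounds the excess risk by

$$\frac{4G^2}{\lambda K}+\frac{\lambda\sigma^2}{2}.\tag{1}$$

The resulting order $G\sigma/\sqrt K$ cannot be improved [2]. The constant matters in few-shot learning, since (1) exceeds the no-adaptation bound $G\sigma$ whenever $K<8$. We ask how far the constant can be lowered, both for this update and for any learner.

The table gives the leading constant in front of $G\sigma/\sqrt K$ as $K\to\infty$, with the other parameters fixed and the worst case taken over all dimensions. The update is solved exactly and $\lambda$ is tuned using $\sigma$.

| Convex $G$-Lipschitz losses | Proximal update | Best possible learner |
|---|---|---|
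| $L$-smooth | $1/2$ | $1/2$ |
| possibly non-smooth | $1$ | between $e^{-1/2}\approx0.607$ and $2^{-1/2}\approx0.707$ |

Thus the sample size required by (1) can asymptotically be divided by $32$, and by no more. This gain needs smoothness. Without it, the proximal update is not minimax optimal.

**Related work.** Bounds such as (1) come from stability [3, 4]. Denevi et al. [5] learn the prior online and obtain bounds in terms of the variance of the task optima, with larger constants. The best earlier upper constant we know is $1$, attained by stochastic gradient descent (SGD) [6]. For non-smooth losses, no deterministic method with $K$ subgradient queries beats $G\sigma/\sqrt{K+1}$ [7]. For smooth objectives with oracle noise, the last iterate of optimally tuned SGD also has leading constant $1$ [8, 9].

Those results restrict how the learner accesses the loss, whereas our learners see the $K$ loss functions in full. Sharp constants for such learners are known for estimating a normal mean [10] and locally around a fixed instance [11]. To our knowledge, no sharp global constant was known for convex losses.

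We borrow several ideas. Centering the loss at the population optimum follows [12]. Our smooth lower bound uses a random spherical code just above channel capacity. The posterior mean for such codes is known to behave as under a Gaussian prior [13], and we prove the version we need. The stability of bagging is studied in [14]. The masked-norm loss in Theorem 4 is adapted from [4].

## 2 Theoretical Results

### 2.1 Problem Formulation

An *environment* consists of a loss $\ell(w,z)$ with $w\in\mathbb R^d$ and a distribution $\mathcal T$ over tasks. Each task $T$ is a distribution of $z$. Its risk $\mathcal L_T(w)=\mathbb E_{z\sim T}\ell(w,z)$ has a designated minimizer $u_T$, with $\mathbb E\|u_T\|^2<\infty$. A learner maps a sample $D\sim T^K$ to a point $\tilde w$, and its excess risk is

$$\mathcal E=\mathbb E_{T\sim\mathcal T}\mathbb E_D\,[\mathcal L_T(\tilde w)-\mathcal L_T(u_T)].$$

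Let $\mathcal L_D$ be the average loss on $D$. The proximal update is

$$\hat w=\operatorname{argmin}_w\ \mathcal L_D(w)+\tfrac\lambda2\|w-w_0\|^2 .$$

We consider three classes of environments.

- $\mathcal C_{\rm lip}$: each $\ell(\cdot,z)$ is convex and $G$-Lipschitz.
- $\mathcal C_{\rm sm}$: each $\ell(\cdot,z)$ is also $L$-smooth. This is the convex setting of [1]. Here we set $\mu=0$.
- $\mathcal C_{\rm add}$: $\ell(w,z)=\phi(w)-\langle z,w\rangle$, where $\phi$ is $\mu$-strongly convex and $L$-smooth with $0\le\mu<L$, and $\mathbb E_{z\sim T}\|z-\mathbb Ez\|^2\le G^2$ for each $T$.

Let $\mathfrak R(\mathcal C)=\sup\inf\mathcal E$. The supremum is over environments in $\mathcal C$, of any dimension, with $\mathbb E\|u_T\|^2\le\sigma^2$. The infimum is over all learners, which may know the environment. Lower bounds on $\mathfrak R$ therefore hold after any amount of meta-training. Our upper bounds on $\mathfrak R$ use rules that do not depend on $\mathcal T$.

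Put $s=G/\sqrt K$, and let $\lambda_*$ be the positive root of

$$L\lambda(\lambda+\mu)\sigma^2=s^2(L+\lambda).\tag{2}$$

Define

$$R^*=\frac{L\lambda_*\sigma^2}{2(L+\lambda_*)}.$$

Equivalently, $R^*$ is the positive root of $4(L-\mu)R^2+2(s^2+\mu L\sigma^2)R=Ls^2\sigma^2$. For $\mu=0$,

$$R^*=\frac{s}{4L}\Big(\sqrt{s^2+4L^2\sigma^2}-s\Big)=\frac{s^2}{2\lambda_*},\qquad \frac{s\sigma}2-\frac{s^2}{4L}\le R^*\le\min\Big\{\frac{s\sigma}2,\frac{L\sigma^2}2\Big\}.\tag{3}$$

In that case we also write

$$\delta=\frac{\sqrt{8LR^*}}{G}\le2\sqrt{\frac{L\sigma}{G}}\;K^{-1/4}.$$

### 2.2 Optimality of the Proximal Update for Smooth Losses

Let $\bar u=\mathbb Eu_T$ and $V=\mathbb E\|u_T-\bar u\|^2$. Let $\bar g(w_0)=\lambda(w_0-\mathbb E\hat w)$, which is the expected meta-gradient of [1]. Set

$$q_\lambda=\frac{L}{2(\lambda^2+2\lambda L+\mu L)},$$

$$B(w_0)=\min\Big\{q_\lambda\big(s^2+\lambda^2\mathbb E\|u_T-w_0\|^2\big),\ \ q_\lambda(s^2+\lambda^2V)+\langle\bar g(w_0),w_0-\bar u\rangle\Big\}.$$

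**Theorem 1.** *For every $\lambda>0$ and every prior $w_0$, the proximal update satisfies the following.*

*(1) In $\mathcal C_{\rm add}$, $\mathcal E\le B(w_0)$.*

*(2) In $\mathcal C_{\rm sm}$, $\sqrt{\mathcal E}\le\sqrt{B(w_0)}+\sqrt{2L}\,G/(\lambda K)$.*

*(3) In $\mathcal C_{\rm sm}$, suppose that $V\le\sigma^2$ and $\|w^1-\bar u\|\le\rho$. With $\lambda=\lambda_*$ and $\eta=\rho/(G\sqrt S)$, run*

$$w^{t+1}=w^t-\eta\lambda\Big(w^t-\frac1b\sum_{i=1}^b\hat w_i^t\Big),$$

*where the $\hat w_i^t$ are the proximal updates from $w^t$ on $b\ge1$ fresh tasks. If the prior is drawn uniformly from $w^1,\dots,w^S$, then*

$$\sqrt{\mathcal E}\le\sqrt{R^*+\rho G/\sqrt S}+\delta\sqrt{R^*}.$$

The proof is in Appendix A.2. For $\mu=0$, the first expression in $B$ is at most $\frac{G^2}{4\lambda K}+\frac\lambda4\mathbb E\|u_T-w_0\|^2$, which should be compared with (1). The second expression applies to a learned prior. Any fixed point $w_0=\mathbb E\hat w$ enjoys the same bound as the ideal prior $\bar u$, whether or not the two are close. Part (3) gives a finite-task version for online Meta-MinibatchProx.

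**Theorem 2.** *Let $K\ge1$, $d\ge4$ and $\epsilon=(d-3)^{-1/4}$. In each of $\mathcal C_{\rm add}$ and $\mathcal C_{\rm sm}$ there is a $d$-dimensional environment, with finitely many tasks and $\|u_T\|=\sigma$, on which every learner has*

$$\mathcal E\ge R^*-15\epsilon s^2/\lambda_*\quad\text{in }\mathcal C_{\rm add},\qquad\qquad \mathcal E\ge(1-\delta-30\epsilon)R^*\quad\text{in }\mathcal C_{\rm sm}.$$

The proof is in Appendix B.2. In $\mathcal C_{\rm sm}$, the dimension needed for a given relative accuracy does not grow with $K$.

By (2), $q_{\lambda_*}(s^2+\lambda_*^2\sigma^2)=R^*$. By (3), $\sqrt{2L}\,G/(\lambda_*K)=\delta\sqrt{R^*}$ when $\mu=0$. Taking $w_0=0$ in Theorem 1 and $d\to\infty$ in Theorem 2 gives our main result.

**Corollary 1.** *For every $K\ge1$,*

$$\mathfrak R(\mathcal C_{\rm add})=R^*,\qquad (1-\delta)R^*\le\mathfrak R(\mathcal C_{\rm sm})\le(1+\delta)^2R^*.$$

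*The proximal update with $\lambda=\lambda_*$ achieves both upper bounds. In particular, for fixed $G,L,\sigma$, we have $\sqrt K\,\mathfrak R(\mathcal C_{\rm sm})\to G\sigma/2$.*

As $\mu\uparrow L$, the value $R^*$ tends to $Ls^2\sigma^2/(2s^2+2L^2\sigma^2)$, which is Pinsker's value for a mean in a Euclidean ball [10].

### 2.3 Suboptimality of the Proximal Update for Non-smooth Losses

Let $\mathcal E_{\rm prox}(\lambda)$ be the supremum of the excess risk of the proximal update with $w_0=0$, over environments in $\mathcal C_{\rm lip}$ with $\mathbb E\|u_T\|^2\le\sigma^2$.

**Theorem 3.** *There is a universal sequence $\eta_K=O(1/\sqrt{\log K})$ such that, for all sufficiently large $K$ and all $\lambda>0$,*

$$(1-\eta_K)\Big[\frac{G^2}{\lambda K}+\min\Big\{\frac{\lambda\sigma^2}4,\frac{G\sigma}{K^{1/4}}\Big\}\Big]\le\mathcal E_{\rm prox}(\lambda)\le\frac{G^2}{\lambda K}+\frac{\lambda\sigma^2}4 .$$

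*The upper bound holds for every $K$. Consequently, $\inf_\lambda\mathcal E_{\rm prox}(\lambda)=(1+o(1))\,G\sigma/\sqrt K$.*

The proof is in Appendix C.1. Its hard instance makes $\hat w$ depend on interactions among many samples. Subsampling damps such interactions, which suggests the next rule.

**Theorem 4.** *(1) Let $K$ be odd and $w_0=0$. Let $\bar w$ be the average of the proximal updates on all subsamples of size $(K+1)/2$. In $\mathcal C_{\rm lip}$, its excess risk satisfies*

$$\mathcal E\le\frac{G^2}{2\lambda K}+\frac\lambda4\,\mathbb E\|u_T\|^2 .$$

*Hence $\mathfrak R(\mathcal C_{\rm lip})\le G\sigma/\sqrt{2K}$ for odd $K$.*

*(2) For every $K\ge1$,*

$$\mathfrak R(\mathcal C_{\rm lip})\ge\frac{G\sigma}{\sqrt{e(K+1)}},\qquad \mathfrak R(\mathcal C_{\rm sm})\ge\frac{G\sigma}{\sqrt{e(K+1)}}-\frac{G^2}{2L}.$$

The proof is in Appendix C.2. For even $K$, one can discard a sample. For odd $K\ge3$, part (1) beats the barrier $G\sigma/\sqrt{K+1}$ of [7], so SGD is not minimax optimal either. This is a statistical statement, as $\bar w$ averages exponentially many updates. Part (2) shows that the constant $1/2$ fails when $K$ and $L\sigma/(G\sqrt K)$ are both large. We do not determine the exact minimax constant of $\mathcal C_{\rm lip}$.

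## A Proof of the Upper Bounds in Sec. 2.2

### A.1 Auxiliary Lemmas

Write $L'=L-\mu$ and $N=\lambda^2+2\lambda L+\mu L$. Define the quadratic form

$$Q(x,y)=\langle x,y\rangle-\frac\mu2\|x\|^2-\frac{\|y-\mu x\|^2}{2L'}.$$

**Lemma 1.** *Let $\Delta$ be $\mu$-strongly convex and $L$-smooth, with $\Delta(u)=0$ and $\nabla\Delta(u)=0$. Then $\Delta(w)\le Q(w-u,\nabla\Delta(w))$. Moreover, $Q(x,y)\le q_\lambda\|y+\lambda x\|^2$ for all $x,y$.*

*Proof.* The function $h=\Delta-\frac\mu2\|\cdot-u\|^2$ is convex and $L'$-smooth. By [15, Theorem 2.1.5],

$$h(u)\ge h(w)+\langle\nabla h(w),u-w\rangle+\frac{\|\nabla h(w)-\nabla h(u)\|^2}{2L'}.$$

Rearranging gives the first claim. The second follows from the identity

$$q_\lambda\|y+\lambda x\|^2-Q(x,y)=\frac{\|(L+\lambda)y-L(\lambda+\mu)x\|^2}{2L'N},$$

which is verified by expanding both sides. □

**Lemma 2.** *If $\Delta$ is nonnegative and $L$-smooth, then $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz.*

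*Proof.* A gradient step of size $1/L$ and nonnegativity give $\|\nabla\Delta\|^2\le2L\Delta$. With $r=\|w'-w\|$, smoothness then gives

$$\Delta(w')\le\Delta(w)+\sqrt{2L\Delta(w)}\,r+\tfrac L2r^2=\big(\sqrt{\Delta(w)}+\sqrt{L/2}\,r\big)^2 .\qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* Write $u=u_T$ and $\xi=\nabla\mathcal L_D(u)$. In both classes, $\mathbb E[\xi\mid T]=0$ and $\mathbb E[\|\xi\|^2\mid T]\le s^2$. Define

$$\Delta_z(w)=\ell(w,z)-\ell(u,z)-\langle\nabla\ell(u,z),w-u\rangle,\qquad \Delta=\frac1K\sum_{z\in D}\Delta_z .$$

Then $\Delta_z\ge0$ and $\mathbb E_z\Delta_z(w)=\mathcal L_T(w)-\mathcal L_T(u)$.

Put $x=\hat w-u$ and $y=\nabla\Delta(\hat w)$. The optimality of $\hat w$ gives $y=-\lambda(\hat w-w_0)-\xi$, so

$$y+\lambda x=-\xi-\lambda(u-w_0).$$

Since $\langle x,y\rangle\ge0$, both $x$ and $y$ are square integrable. Lemma 1 yields

$$\mathbb E\Delta(\hat w)\le\mathbb EQ(x,y)\le q_\lambda\big(s^2+\lambda^2\mathbb E\|u-w_0\|^2\big).$$

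Alternatively, we can center $(x,y)$ first:

$$\begin{aligned}\mathbb EQ(x,y)&=\mathbb EQ(x-\mathbb Ex,\,y-\mathbb Ey)+Q(\mathbb Ex,\mathbb Ey)\\ &\overset{①}{\le}q_\lambda(s^2+\lambda^2V)+\langle\mathbb Ex,\mathbb Ey\rangle\\ &\overset{②}{\le}q_\lambda(s^2+\lambda^2V)+\langle\bar g(w_0),w_0-\bar u\rangle .\end{aligned}$$

Here ① uses Lemma 1 and $Q(x,y)\le\langle x,y\rangle$. Step ② uses $\mathbb Ey=\bar g(w_0)$ and $\mathbb Ex=w_0-\bar u-\bar g(w_0)/\lambda$. Thus $\mathbb E\Delta(\hat w)\le B(w_0)$.

In $\mathcal C_{\rm add}$, the function $\Delta_z$ does not depend on $z$, so $\mathcal E=\mathbb E\Delta(\hat w)$. This proves part (1).

In $\mathcal C_{\rm sm}$, let $\hat w'$ be the update after $z_1$ is replaced by an independent copy. The objective is $\lambda$-strongly convex, and the replacement changes its gradient by at most $2G/K$. Hence $\|\hat w'-\hat w\|\le2G/(\lambda K)$. By independence and symmetry,

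$$\mathcal E=\mathbb E\Delta_{z_1}(\hat w'),\qquad \mathbb E\Delta(\hat w)=\mathbb E\Delta_{z_1}(\hat w).$$

Lemma 2 and Minkowski's inequality now give part (2).

For part (3), write $w^{t+1}=w^t-\eta g^t$. The vector $g^t$ is an average of loss gradients, so $\|g^t\|\le G$. Also $\mathbb E[g^t\mid w^t]=\bar g(w^t)$. Expanding $\|w^{t+1}-\bar u\|^2$ and summing gives

$$\frac1S\sum_{t=1}^S\mathbb E\langle\bar g(w^t),w^t-\bar u\rangle\le\frac{\rho^2}{2\eta S}+\frac{\eta G^2}2=\frac{\rho G}{\sqrt S}.$$

The average of $\mathbb EB(w^t)$ is therefore at most $R^*+\rho G/\sqrt S$. Part (2) and Minkowski's inequality finish the proof. □

## B Proof of the Lower Bounds in Sec. 2.2

Throughout this appendix, $\lambda=\lambda_*$ and

$$c=\frac{L\sigma}{L+\lambda},\qquad \tau=(\lambda+\mu)c,\qquad \Psi=\frac{\tau^2}{2L}+\frac{L'}L\Big(\tau c-\frac\mu2c^2\Big)=\frac{Nc^2}{2L}.$$

Direct substitution and (2) give

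$$\tau+L'c=L\sigma,\qquad \lambda\tau\sigma=s^2,\qquad \Psi\le\tau\sigma,\qquad \frac{s^2}{s^2+\tau^2}\,\Psi=R^*.\tag{4}$$

### B.1 Auxiliary Lemmas

Given unit vectors $v_1,\dots,v_M$, let $C$ be the convex hull of $cv_1,\dots,cv_M$, and set

$$\psi(x)=\max_{y\in C}\Big\{\frac{\|x\|^2}{2L}+\frac{L'}L\Big(\langle x,y\rangle-\frac\mu2\|y\|^2\Big)\Big\}.$$

Completing the square shows that $\psi$ is the convex conjugate of $\frac\mu2\|w\|^2+\frac{L'}2\operatorname{dist}(w,C)^2$.

**Lemma 3.** *(1) The function $\psi$ is $\sigma$-Lipschitz on the ball of radius $\tau$.*

*(2) Let $h$ be a unit vector and $t=\max_m|\langle v_m,h\rangle|$. If $|\bar t|\le t$, then $\psi(\tau\bar t h)\le t^2\Psi$.*

*(3) For every $m$, we have $\psi(\tau v_m)=\Psi$ and $\sigma v_m\in\partial\psi(\tau v_m)$.*

*Proof.* On the ball, each function inside the maximum has gradient norm at most $(\tau+L'c)/L=\sigma$. This proves (1).

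For $y\in C$, the number $r=|\langle h,y\rangle|$ is at most $ct$ and at most $\|y\|$. Since $\tau\ge\mu c$,

$$\tau\bar t\langle h,y\rangle-\tfrac\mu2\|y\|^2\le\tau tr-\tfrac\mu2r^2\le t^2\big(\tau c-\tfrac\mu2c^2\big).$$

This proves (2).

For $h=v_m$ and $\bar t=t=1$, the bound is attained at $y=cv_m$. The corresponding function inside the maximum has gradient $\sigma v_m$ at $\tau v_m$. This proves (3). □

For a unit vector $v$, let $P_v$ be the von Mises–Fisher distribution on the unit sphere, with density proportional to $e^{\kappa\langle v,x\rangle}$. Given $\beta\in(0,1)$, choose $\kappa>0$ so that its mean is $\beta v$. Such a $\kappa$ exists by continuity. Put

$$r_0^2=\beta^2+\frac{1-\beta^2}{K},\qquad t_0=\frac{\beta}{r_0}.$$

**Lemma 4.** *If $\bar x$ is the mean of $K$ independent draws from $P_v$, then*

$$\mathbb E\Big(\frac{\langle v,\bar x\rangle}{\|\bar x\|}-t_0\Big)^2\le\frac{12}{d-3}.$$

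*Proof.* The density of $\langle v,x\rangle$ is proportional to $(1-t^2)^{(d-3)/2}e^{\kappa t}$. Its negative logarithm has second derivative at least $d-3$, so its variance is at most $1/(d-3)$ by the Brascamp–Lieb inequality [16]. By rotational symmetry about $v$, the covariance $\Sigma$ of $x$ therefore satisfies $\Sigma\preceq I/(d-3)$. Also $\operatorname{tr}\Sigma\le1$.

Let $a=\langle v,\bar x\rangle$, $r=\|\bar x\|$ and $\zeta_i=x_i-\beta v$. Since $\|x_i\|=1$,

$$r^2-r_0^2=\frac{2(K-1)\beta}{K^2}\sum_i\langle v,\zeta_i\rangle+\frac2{K^2}\sum_{i<j}\langle\zeta_i,\zeta_j\rangle .$$

The summands are centered and uncorrelated, and $r_0^2\ge\max\{\beta^2,1/K\}$. Hence

$$\mathbb E(r^2-r_0^2)^2\le\frac{4\beta^2/K+2/K^2}{d-3}\le\frac{6r_0^4}{d-3},\qquad \mathbb E(a-\beta)^2\le\frac{r_0^2}{d-3}.$$

Because $|a|\le r$,

$$\Big|\frac ar-t_0\Big|\le\frac{|a-\beta|}{r_0}+\frac{|r^2-r_0^2|}{r_0^2}.$$

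Minkowski's inequality and $(1+\sqrt6)^2\le12$ give the claim. □

The next lemma chooses the number of tasks. It must be large enough to hide the true task, yet small enough that no other task correlates much better with the data.

**Lemma 5.** *Suppose that $t_0+3\epsilon<1$. There is an $M$ with the following property. Draw $v_1,\dots,v_M$ independently and uniformly on the sphere, draw $J$ uniformly from $[M]$, and draw $x_1,\dots,x_K$ independently from $P_{v_J}$. Then $\hat v=\mathbb E[v_J\mid v_1,\dots,v_M,x_1,\dots,x_K]$ satisfies*

$$\mathbb E\psi(\tau\hat v)\le t_0^2\Psi+15\epsilon\tau\sigma .$$

*Proof.* Let $P(t)$ be the probability that the first coordinate of a uniform unit vector is at least $t$. Its density is proportional to $(1-t^2)_+^{(d-3)/2}$. For $t\ge0$ we have $1-(t+\epsilon)^2\le(1-t^2)(1-\epsilon^2)$, and therefore

$$P(t+\epsilon)\le e^{-1/(2\epsilon^2)}P(t)\le\epsilon^2P(t).$$

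Take $M=\lceil1/P(t_0+2\epsilon)\rceil$. Then

$$(M-1)P(t_0+3\epsilon)\le\epsilon^2,\qquad MP(t_0+\epsilon)\ge\epsilon^{-2}.\tag{5}$$

Let $h=\bar x/\|\bar x\|$, and write $v_m=t_mh+v_m^\perp$ with $v_m^\perp\perp h$. The posterior probabilities of the indices are $\pi_m\propto\exp(\kappa K\|\bar x\|t_m)$. Thus $\hat v=\bar th+\hat v^\perp$, where $\hat v^\perp=\sum_m\pi_mv_m^\perp$ and $|\bar t|\le t_{\max}:=\max_m|t_m|$. Lemma 3 gives

$$\psi(\tau\hat v)\le t_{\max}^2\Psi+\tau\sigma\|\hat v^\perp\|.\tag{6}$$

*The first term.* By Lemma 4 and Markov's inequality, $|t_J-t_0|\le\epsilon$ except with probability $12\epsilon^2$. Given $J$ and the sample, the other $v_m$ are independent and uniform. By (5), $t_{\max}\le t_0+3\epsilon$ except with probability $14\epsilon^2$. Since $\epsilon<1/3$,

$$\mathbb Et_{\max}^2\le t_0^2+6\epsilon+14\epsilon^2\le t_0^2+11\epsilon .$$

*The second term.* The joint density of the $v_m$ and the sample is proportional to $\sum_m\exp(\kappa K\|\bar x\|t_m)$. Changing the sign of any one $v_m^\perp$ preserves this law and all the weights. The cross terms therefore vanish, and

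$$\mathbb E\|\hat v^\perp\|^2\le\mathbb E\sum_m\pi_m^2=\mathbb E\pi_J .$$

Let $Z$ count the indices $m\ne J$ with $t_m\ge t_0+\epsilon$. It is binomial with parameters $M-1$ and $P(t_0+\epsilon)$. When $t_J\le t_0+\epsilon$, we have $\pi_J\le1/(1+Z)$. Hence

$$\mathbb E\pi_J\le12\epsilon^2+\mathbb E\frac1{1+Z}\le12\epsilon^2+\frac1{MP(t_0+\epsilon)}\le13\epsilon^2 .$$

So $\mathbb E\|\hat v^\perp\|\le4\epsilon$. Substituting both estimates into (6) and using $\Psi\le\tau\sigma$ proves the lemma. □

### B.2 Proof of Theorem 2

*Proof.* Take $\ell(w,z)=\phi(w)-\langle z,w\rangle$ and $M$ equally likely tasks. In task $m$, let $z=\nu x$ with $x\sim P_{v_m}$ and $\beta=\tau/\nu$, so that $\mathbb Ez=\tau v_m$. We choose $\phi$ and $\nu$ as follows.

- For $\mathcal C_{\rm add}$, take $\phi(w)=\frac\mu2\|w\|^2+\frac{L'}2\operatorname{dist}(w,C)^2$ and $\nu^2=G^2+\tau^2$. The variance of $z$ is then $G^2$.
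- For $\mathcal C_{\rm sm}$, take $\phi(w)=\max_{\|x\|\le\tau}\{\langle x,w\rangle-\psi(x)\}$ and $\nu=G-\tau$. This $\phi$ is convex and $\tau$-Lipschitz, and it is $L$-smooth because $\psi$ is $1/L$-strongly convex. So $\ell$ is $G$-Lipschitz.

In the second case, (3) and (4) give $\tau\sigma=2R^*$ and $\tau^2\le2LR^*$, so $2\tau/G\le\delta$. The claim is trivial if $\delta\ge1$. Otherwise $\beta<1$, as required.

In both cases,

$$\phi(w)-\langle x,w\rangle\ge-\psi(x)\qquad\text{for all }w\text{ and all }\|x\|\le\tau.\tag{7}$$

By Lemma 3(3), equality holds at $(x,w)=(\tau v_m,\sigma v_m)$. Thus task $m$ has minimizer $\sigma v_m$ and minimum risk $-\Psi$.

Given the environment and the sample, an output $\tilde w$ has posterior expected risk $\phi(\tilde w)-\langle\tau\hat v,\tilde w\rangle$. By (7), this is at least $-\psi(\tau\hat v)$. If $t_0+3\epsilon<1$, Lemma 5 therefore supplies a realization of $v_1,\dots,v_M$ on which every learner has

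$$\mathcal E\ge(1-t_0^2)\Psi-15\epsilon\tau\sigma .$$

If $t_0+3\epsilon\ge1$, the right side is negative and the bound is trivial.

Finally,

$$1-t_0^2=\frac{\tilde s^2}{\tilde s^2+\tau^2},\qquad\text{where }\tilde s^2=\frac{\nu^2-\tau^2}K .$$

In $\mathcal C_{\rm add}$ we have $\tilde s=s$, so (4) gives $(1-t_0^2)\Psi=R^*$ and $\tau\sigma=s^2/\lambda_*$. In $\mathcal C_{\rm sm}$ we have $\tilde s^2=(1-2\tau/G)s^2$, so $(1-t_0^2)\Psi\ge(1-\delta)R^*$, while $\tau\sigma=2R^*$. □

## C Proof of the Results in Sec. 2.3

We write $\ell_i=\ell(\cdot,z_i)$ and $u=u_T$. If $w$ minimizes $f+\frac\lambda2\|\cdot\|^2$ for a convex $f$, then $-\lambda w\in\partial f(w)$, so

$$f(w)-f(u)\le\lambda\langle w,u-w\rangle\le\tfrac\lambda4\|u\|^2.\tag{8}$$

### C.1 Proof of Theorem 3

*Proof.* **Upper bound.** Add an independent sample $z_0$, and let $w_+$ minimize $\frac1K\sum_{i=0}^K\ell_i+\frac\lambda2\|\cdot\|^2$. Strong convexity gives $\|w_+-\hat w\|\le G/(\lambda K)$. By symmetry and (8),

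$$\mathbb E[\ell_0(\hat w)-\ell_0(u)]\le\frac{G^2}{\lambda K}+\frac1{K+1}\sum_{i=0}^K\mathbb E[\ell_i(w_+)-\ell_i(u)]\le\frac{G^2}{\lambda K}+\frac{\lambda\sigma^2}4 .$$

**Lower bound.** We build a single task whose Lipschitz constant is close to $1$, and rescale it at the end. Let $k=\lfloor\sqrt K\rfloor$ and $H=\sum_{j\le k}1/j$. For $1\le j\le k$, put

$$a_j=\frac{b}{j(j+1)},\qquad b=\frac1{\lambda^2K(H+2)},\qquad \bar a_j=\sum_{i=j}^ka_i\le\frac bj,\qquad c_j=\sqrt{a_j\Big/\tbinom Kj}.$$

Also put $c_0=1$ and $r_j=c_{j+1}/c_j$.

The sample $z$ is uniform on $[n]$, where $n\ge K$ is large. The parameter has a coordinate $w_A$ for each $A\subseteq[n]$ with $1\le|A|\le k$, and $w_\emptyset$ denotes the constant $1$. Define

$$\ell(w,z)=\Big(\sum_{A\not\ni z,\ |A|<k}\big(w_{A\cup\{z\}}-r_{|A|}w_A\big)^2\Big)^{1/2}.$$

This loss is convex. Each coordinate occurs in at most one summand, and $r_j^2\le k/(K-k)$ for $1\le j<k$. So its Lipschitz constant is $1+O(K^{-1/2})$.

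*Step 1: the proximal solution.* Suppose that $D$ consists of $K$ distinct points. We claim that $\hat w_A=c_{|A|}$ for $A\subseteq D$, and $\hat w_A=0$ otherwise.

At this point every summand of $\ell(\cdot,z)$ vanishes for $z\in D$. Let $e_A$ denote the coordinate vectors, with $e_\emptyset=0$, and consider

$$g_z=-\sum_{A\subseteq D\setminus\{z\},\ |A|<k}\gamma_{|A|+1}\big(e_{A\cup\{z\}}-r_{|A|}e_A\big),\qquad \gamma_j=\frac{\lambda K\bar a_j}{j\,c_j\binom Kj}.$$

The squared norm of the coefficient vector is

$$\sum_{j=1}^k\binom{K-1}{j-1}\gamma_j^2=\lambda^2K\sum_{j=1}^k\frac{\bar a_j^2}{ja_j}\le\lambda^2Kb\sum_{j=1}^k\frac{j+1}{j^2}\le1 .$$

Hence $g_z$ is a subgradient of $\ell(\cdot,z)$ at the claimed point. For $A\subseteq D$ with $|A|=j$, the $A$-coordinate of $-\sum_{z\in D}g_z$ is

$$j\gamma_j-(K-j)r_j\gamma_{j+1}=\frac{\lambda K(\bar a_j-\bar a_{j+1})}{c_j\binom Kj}=\lambda Kc_j ,$$

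where terms with index $k+1$ are zero. All other coordinates vanish. This is the optimality condition, so the claim holds.

*Step 2: its risk.* For $z\notin D$,

$$\ell(\hat w,z)^2=\sum_{j=1}^k\binom K{j-1}c_j^2=\sum_{j=1}^k\frac{ja_j}{K-j+1}\ge\frac{b(H-1)}K .$$

On the other hand, $\ell(0,z)=c_1=\sqrt{b/(2K)}$. Therefore

$$\ell(\hat w,z)-\ell(0,z)\ge\frac{\theta_K}{\lambda K},\qquad \theta_K=\frac{\sqrt{H-1}-\sqrt{1/2}}{\sqrt{H+2}}=1-O\Big(\frac1{\sqrt{\log K}}\Big).$$

The population gradient at $0$ is $-\frac1n\sum_ze_{\{z\}}$, which has norm $n^{-1/2}$. Subtract the corresponding linear function from the loss, so that $0$ becomes a population minimizer. This moves $\hat w$ by at most $n^{-1/2}/\lambda$, and the unperturbed $\hat w$ has $\|\hat w\|^2\le b$.

As $n\to\infty$, the $K$ training samples and the test sample are distinct with probability tending to one. The excess risk is nonnegative for every training sample. Its expectation is therefore at least $\theta_K/(\lambda K)$ in the limit.

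*Step 3: the bias term.* Add one coordinate $\omega$ with loss $\alpha|\omega-\sigma|$, where $\alpha=\min\{\lambda\sigma/2,\,2K^{-1/4}\}$. The population minimizer now has norm $\sigma$. The update sets $\omega=\alpha/\lambda\le\sigma/2$, which adds at least

$$\frac{\alpha\sigma}2=\min\Big\{\frac{\lambda\sigma^2}4,\ \frac{\sigma}{K^{1/4}}\Big\}$$

to the excess risk.

The total Lipschitz constant is at most some $G'=1+O(K^{-1/2})$, with $G'\ge1$ depending only on $K$. Apply the construction with $\lambda G'/G$ in place of $\lambda$, and multiply the loss by $G/G'$. This gives the lower bound with $1-\eta_K=\theta_K/G'^2$. □

### C.2 Proof of Theorem 4

*Proof.* **Part (1).** Fix $T$, let $m=(K+1)/2$, and add an independent sample $z_0$. For an index set $A$ of size $m$, let $\hat w_A$ be the update on $(z_i)_{i\in A}$. It is a bounded symmetric function of these samples.

Its Hoeffding decomposition [17] is $\hat w_A=\sum_{I\subseteq A}h_I$. The term $h_I$ depends only on $(z_i)_{i\in I}$, distinct terms are orthogonal in $L^2$, and $\mathbb E\|h_I\|^2=\omega_{|I|}$ depends only on $|I|$. The variance of $\hat w_A$ is $v=\sum_{j\ge1}\binom mj\omega_j$.

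Let $w'$ be the average of $\hat w_{A\cup\{0\}}$ over the subsets $A\subseteq[K]$ of size $m-1$. Let $p_j$ and $p_j'$ be the probabilities that a uniform subset of $[K]$, of size $m$ and $m-1$ respectively, contains a given set of size $j$. Then

$$\bar w-w'=\sum_{I\subseteq[K]}(p_{|I|}-p'_{|I|})\,h_I-\sum_{I\subseteq[K]}p'_{|I|}\,h_{I\cup\{0\}},$$

where terms with zero coefficient are omitted. For $1\le j\le m$, counting gives

$$p_j-p_j'=\frac jmp_j,\qquad p'_{j-1}=\frac{K-j+1}mp_j,\qquad \binom Kjp_j=\binom mj,\qquad \binom K{j-1}p'_{j-1}=\frac jm\binom mj .$$

Consequently,

$$\mathbb E\|\bar w-w'\|^2\overset{①}{=}\sum_{j\ge1}\binom mj\omega_j\,\frac{(K+1)\,j\,p_j}{m^2}\overset{②}{\le}\frac{2v}K .$$

Here ① uses orthogonality. For ②, note that $(m-i)/(K-i)\le1/2$ for $1\le i<m$. So $p_j\le\frac mK2^{1-j}$, and $j2^{1-j}\le1$.

By convexity, symmetry and the first inequality in (8),

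$$\mathbb E[\ell_0(w')-\ell_0(u)]\le\lambda\,\mathbb E\langle\hat w_A,u-\hat w_A\rangle\le\lambda\Big(\frac{\|u\|^2}4-v\Big).$$

The excess risk of $\bar w$ on $T$ is therefore at most

$$\frac\lambda4\|u\|^2-\lambda v+G\sqrt{\frac{2v}K}\le\frac\lambda4\|u\|^2+\frac{G^2}{2\lambda K}.$$

Averaging over $T$ proves the bound. The choice $\lambda=\sqrt2\,G/(\sigma\sqrt K)$ gives $G\sigma/\sqrt{2K}$.

**Part (2).** Let $u$ be uniform on $\{\pm\sigma/\sqrt d\}^d$. A sample is $z=(I,u_I)$, where $I$ contains each coordinate independently with probability $p=1/(K+1)$. Take $\ell(w,z)=G\|w_I-u_I\|$, whose population minimum is $0$, attained at $u$.

Let $U$ be the set of coordinates that appear in the test sample but in no training sample. Given the training data and $U$, the vector $u_U$ is symmetric and independent of the output $\tilde w$. Since $\|\tilde w_U-u_U\|+\|\tilde w_U+u_U\|\ge2\|u_U\|$,

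$$\mathcal E\ge G\sigma\,\mathbb E\sqrt{|U|/d}\ \xrightarrow{\,d\to\infty\,}\ G\sigma\sqrt{p(1-p)^K}\ge\frac{G\sigma}{\sqrt{e(K+1)}}.$$

For $\mathcal C_{\rm sm}$, replace $Gt$, where $t=\|w_I-u_I\|$, by the Huber function equal to $Lt^2/2$ for $t\le G/L$ and to $Gt-G^2/(2L)$ otherwise. The new loss is convex, $G$-Lipschitz and $L$-smooth. It vanishes at $u$ and is at least the old loss minus $G^2/(2L)$. □

## References

[1] P. Zhou, X.-T. Yuan, H. Xu, S. Yan, and J. Feng. Efficient meta learning via minibatch proximal update. *NeurIPS*, 2019, with supplementary file.

[2] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[4] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

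[5] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

[6] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[7] Y. Drori and M. Teboulle. An optimal variant of Kelley's cutting-plane method. *Math. Program.*, 2016.

[8] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[9] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[10] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.

[11] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

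[12] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[13] N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 2010.

[14] J. Soloff, R. F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
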